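# Lower bounds for the variance of generalized independent chains and their relationship to independent sampling and importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized independent chain (GIC) draws proposals from a fixed density $p$ and accepts them by any rule $\alpha(x,y)$ that keeps the target $\pi$ stationary. Detailed balance is not required. Let $w_*$ and $w^*$ be the essential infimum and supremum of $w=\pi/p$. Gåsemyr (2002) bounded the asymptotic variance of a class of reversible GIC's from above by $2w^*-1$ times that of independent sampling from $\pi$. We prove that for every GIC started at stationarity, and every sample size, the variance ratio is at least $2w_*-1$. This constant is best possible for each $w_*\ge 1/2$. In particular, no GIC beats independent sampling when $p=\pi$. The proof rests on a norm inequality whose finite form says that a real $n\times n$ matrix with zero row and column sums and off-diagonal entries in $[-1,1]$ has spectral norm at most $n$.

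We also show that the asymptotic variance of a GIC is at least $1/\max(w^*,5)$ times that of self-normalized importance sampling. This is sharp for $w^*\ge5$, whereas the constant $1/w^*$ fails for $w^*$ slightly above 1. When $w\ge5$ with $\pi$-probability at least $1/2$, we determine exactly the infimum of each asymptotic variance ratio over all GIC's and integrands.

**Key words:** Asymptotic variance, Eulerian digraph, generalized independent chain, global balance, importance sampling, nonreversible Markov chain.

## 1 Introduction

Consider a target density $\pi$ and a proposal density $p$, both positive on a set $\mathcal X\subseteq\mathbb R^d$. Put $w=\pi/p$, and denote its essential infimum and supremum by $w_*$ and $w^*$. We wish to estimate $\mu=E_\pi h(X)$, where $h\in L^2(\pi)$. There are two natural standards of comparison:

$$\sigma_\pi^2=\int(h-\mu)^2\,d\pi,\qquad \sigma_{IS}^2=\int(h-\mu)^2w\,d\pi .$$

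The first is the variance per draw under independent sampling from $\pi$. The second is the asymptotic variance of self-normalized importance sampling from $p$.

Gåsemyr (2002, section 3) introduced the following class of chains. At the state $x$, a proposal $y$ is drawn from $p$. It becomes the next state with probability $\alpha(x,y)$, and otherwise $x$ is repeated. Write $\alpha(x)=\int\alpha(x,y)p(y)dy$. By theorem 6 of that paper, $\pi$ is stationary precisely when

$$w(y)\alpha(y)=\int\pi(x)\alpha(x,y)dx\quad\text{for almost all }y. \tag{1}$$

**Definition 1** *In this paper, a GIC is a chain of the above form, where $0\le\alpha(x,y)\le1$ is measurable and satisfies (1), and where $X^1$ is $\pi$-distributed. We put*

$$\hat\mu_N=\frac1N\sum_{t=1}^Nh(X^t),\qquad \sigma^2=\liminf_{N\to\infty}N\operatorname{var}(\hat\mu_N).$$

The original definition requires $\alpha>0$. Our lower bounds need neither this nor irreducibility, and the chains that show their sharpness can be taken with $\alpha>0$.

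**Example 1.** A GIC is of the Hastings type, or reversible, if $w(x)\alpha(x,y)$ is symmetric. The largest such acceptance function is $\alpha_{IC}(x,y)=\min(1,w(y)/w(x))$, which gives the independent chain (IC) studied by Liu (1996). The IC has the smallest asymptotic variance among the reversible GIC's (Peskun (1973), Tierney (1998)). Together with proposition 2 and remark 3 of Deligiannidis and Lee (2018), this gives

$$\sigma^2\ge\max(\sigma_\pi^2,\sigma_{IS}^2) \tag{2}$$

for every reversible GIC. In the other direction, theorem 9 of Gåsemyr (2002) treats reversible GIC's with $w^*<\infty$ and $\alpha(x,y)\ge w(y)/w^*$. Expressed per proposal, it says that

$$\sigma^2\le(2w^*-1)\sigma_\pi^2 . \tag{3}$$

**Example 2.** Let $p=\pi$, and divide $\mathcal X$ into four equally probable cells $C_{\pm1},C_{\pm2}$. From $C_1$, accept exactly the proposals in $C_{-1}\cup C_{-2}$. From $C_2$, accept exactly those in $C_1$. From the other two cells, do the same with all signs reversed. This is a nonreversible GIC. Let $h=\pm1$ on $C_{\pm1}$ and $h=0$ elsewhere. Then $\sigma^2=\sigma_\pi^2$ (see example 3), although only $3/8$ of the proposals are accepted. It is natural to ask whether a cleverer rule could do strictly better than accepting every one of these exact samples.

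Our aim is to find out how much efficiency can be gained by using the whole class of GIC's. In section 2 we prove that every GIC satisfies

$$N\operatorname{var}(\hat\mu_N)\ge(2w_*-1)\sigma_\pi^2\quad\text{for all }N. \tag{4}$$

This is a lower counterpart of (3), and it answers the question of example 2 in the negative. In section 3 we prove a bound which contains, for $w^*<\infty$,

$$\sigma^2\ge\sigma_{IS}^2/\max(w^*,5). \tag{5}$$

Section 4 shows that the constant in (4) is best possible for each $w_*\ge1/2$, and the constant in (5) for each $w^*\ge5$. It also gives the exact infima of $\sigma^2/\sigma_\pi^2$ and $\sigma^2/\sigma_{IS}^2$ for a class of pairs $(p,\pi)$ that includes all those with $\pi(w\ge5)\ge1/2$. An example shows that $\max(w^*,5)$ cannot be replaced by $w^*$ in general. Section 5 describes the limitations of these results.

It is well known that nonreversibility can reduce the asymptotic variance; see Chen and Hwang (2013), and Bierkens (2016) for a construction that modifies the acceptance probability. The closest lower bound known to us is (2), which depends on reversibility. So do the recent Peskun comparisons of samplers with independent proposals by Bertholom et al (2026). Our main tool is the decomposition of functions into indicators of level sets. This device, and the practice of splitting at a median, are familiar from proofs of Cheeger's inequality (see Lawler and Sokal (1988)).

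We use the same symbol for a density and its distribution. The indicator of a set $A$ is $I_A$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. The transition operator of the GIC is $P$, and

$$Lg(x)=g(x)-Pg(x)=\int\alpha(x,y)(g(x)-g(y))p(y)dy .$$

By stationarity,

$$\mathcal E(g):=\iint\pi(x)p(y)\alpha(x,y)(g(x)-g(y))^2dxdy=2\langle g,Lg\rangle ,$$

so that

$$\|g\|^2-\|Pg\|^2=\mathcal E(g)-\|Lg\|^2 . \tag{6}$$

Equation (1) implies $w(x)\alpha(x)\le1$. Hence both $Lg$ and $wLg$ are essentially bounded when $g$ is bounded.

## 2 Comparison with independent sampling

### 2.1 Reduction to a single step

The next two lemmas use the standard martingale decomposition of a Markov chain sum. The first is used for the lower bounds and the second for the examples.

**Lemma 1** *Let $c\ge0$ be a measurable function. Suppose that a GIC satisfies*

$$\|g\|^2-\|Pg\|^2\ge\int c\,(Lg)^2d\pi \tag{7}$$

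*for all bounded $g$. Then $\sigma^2\ge\int c\,(h-\mu)^2d\pi$. If $c\le1$, the same lower bound holds for $N\operatorname{var}(\hat\mu_N)$ for every $N\ge1$.*

**Proof:** Approximating in $L^2(\pi)$ and applying Fatou's lemma along a subsequence, we extend (7) to all $g\in L^2(\pi)$. Assume $\mu=0$, let $N\ge2$, and put $g_n=\sum_{k=0}^{n-1}P^kh$. Since $g_1=h$ and $g_{n+1}-Pg_n=h$,

$$N\hat\mu_N=g_N(X^1)+\sum_{t=2}^N\big[g_{N-t+1}(X^t)-Pg_{N-t+1}(X^{t-1})\big].$$

The terms on the right are orthogonal. Therefore

$$N^2\operatorname{var}(\hat\mu_N)=\|g_N\|^2+\sum_{n=1}^{N-1}\big(\|g_n\|^2-\|Pg_n\|^2\big)\ge\int\Big[g_N^2+c\sum_{n=1}^{N-1}(Lg_n)^2\Big]d\pi .$$

Now $Lg_n=h-P^nh$, so $g_N+\sum_{n=1}^{N-1}Lg_n=Nh$. By the Cauchy–Schwarz inequality, the integrand is at least $cN^2h^2/(N-1+c)$. Thus

$$N\operatorname{var}(\hat\mu_N)\ge\int\frac{Nc}{N-1+c}\,h^2d\pi .$$

The first assertion follows by Fatou's lemma. The second is immediate for $N\ge2$, and trivial for $N=1$. •

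**Lemma 2** *Let $g$ be bounded and $h=Lg$. Then $\mu=0$ and*

$$\sigma^2=\lim_{N\to\infty} N\operatorname{var}(\hat\mu_N)=\mathcal E(g)-\sigma_\pi^2 . \tag{8}$$

*Suppose $\alpha$ is replaced by the positive acceptance function $(1-\epsilon)\alpha+\epsilon\alpha_{IC}$, and $h$ is recomputed from the same $g$. Then $\sigma^2$, $\sigma_\pi^2$ and $\sigma_{IS}^2$ tend to their original values as $\epsilon\to0$.*

**Proof:** Stationarity gives $\mu=0$. The sum $N\hat\mu_N$ differs by a bounded amount from the martingale $\sum_{t=2}^N[g(X^t)-Pg(X^{t-1})]$, so (8) follows from (6). Condition (1) is linear in $\alpha$, and $\mathcal E(g)$ and $h$ are affine in $\epsilon$. Moreover, $h$ and $wh$ are bounded uniformly in $\epsilon$. Since $\sigma_{IS}^2=\int(wh)^2dp$, the last assertion follows by bounded convergence. •

### 2.2 A norm inequality for balanced kernels

**Theorem 1** *Let $\nu$ be any probability measure. Let $s(x,y)$ be a real measurable function with $|s|\le1$, such that*

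$$\int s(x,y)\nu(dy)=\int s(y,x)\nu(dy)\quad\text{for }\nu\text{-almost all }x. \tag{9}$$

*For $f,g\in L^2(\nu)$, define*

$$S(f,g)=\iint s(x,y)f(x)(g(x)-g(y))\,\nu(dx)\nu(dy).$$

*Then $S(f,g)^2\le\operatorname{var}_\nu(f)\operatorname{var}_\nu(g)$.*

**Proof:** The form $S$ is continuous on $L^2(\nu)\times L^2(\nu)$, so we may assume that $f$ and $g$ take finitely many values. By (9) we also have

$$S(f,g)=\iint s(x,y)g(y)(f(y)-f(x))\,\nu(dx)\nu(dy). \tag{10}$$

Hence adding a constant to either argument leaves $S$ unchanged, and we may assume that $0$ is a median of both $f$ and $g$.

Let $A$ and $B$ be sets of probability at most $1/2$. The definition of $S$ gives

$$|S(I_A,I_B)|\le\nu(A\cap B)\nu(B^c)+\nu(A\setminus B)\nu(B)=\nu(A)\nu(B)+(1-2\nu(B))\nu(A\cap B).$$

By (10), the same bound holds with $1-2\nu(A)$ in place of $1-2\nu(B)$. Consequently $|S(I_A,I_B)|\le k(A,B)$, where

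$$k(A,B)=\nu(A)\nu(B)+\min\{1-2\nu(A),\,1-2\nu(B)\}\,\nu(A\cap B).$$

We need two properties of $k$. First, it is an inner product. In the Hilbert space $\mathcal H=\mathbb R\oplus L^2(\nu\times\text{Lebesgue})$, put

$$v_A=\big(\nu(A),\ I_{A\times(0,\,1-2\nu(A))}\big).$$

Then $k(A,B)=\langle v_A,v_B\rangle_{\mathcal H}$. Second,

$$k(A,B)=\begin{cases}\nu(A)(1-\nu(B))=\operatorname{cov}_\nu(I_A,I_B)&\text{if }A\subseteq B,\\ \nu(A)\nu(B)=-\operatorname{cov}_\nu(I_A,I_B)&\text{if }A\cap B=\emptyset .\end{cases} \tag{11}$$

Write $f=\sum_ic_iI_{A_i}$. Here the terms with $c_i>0$ correspond to sets $\{f\ge t\}$ with $t>0$, and those with $c_i<0$ to sets $\{f\le t\}$ with $t<0$. All these sets have probability at most $1/2$. Two of them are nested if their coefficients have the same sign, and disjoint otherwise. By (11),

$$\Big\|\sum_i|c_i|v_{A_i}\Big\|_{\mathcal H}^2=\sum_{i,j}c_ic_j\operatorname{cov}_\nu(I_{A_i},I_{A_j})=\operatorname{var}_\nu(f).$$

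Decompose $g=\sum_jd_jI_{B_j}$ in the same way. Then

$$|S(f,g)|\le\sum_{i,j}|c_i||d_j|\,k(A_i,B_j)=\Big\langle\sum_i|c_i|v_{A_i},\ \sum_j|d_j|v_{B_j}\Big\rangle_{\mathcal H},$$

and the Cauchy–Schwarz inequality completes the proof. •

**Corollary 1** *A real $n\times n$ matrix $M$ with zero row sums, zero column sums and $|M_{ij}|\le1$ for $i\ne j$ has spectral norm at most $n$.*

*Let $\Delta$ be the Laplacian of a digraph on $n$ vertices with edge weights in $[0,1]$, in which the weighted indegree of each vertex equals its weighted outdegree. Then $|\Delta g|^2\le n\,g^T\Delta g$ for all $g\in\mathbb R^n$. In particular, all singular values of $\Delta$ are at most $n$.*

**Proof:** Take $\nu$ uniform on $\{1,\dots,n\}$, with $s(i,j)=-M_{ij}$ for $i\ne j$ and $s(i,i)=0$. Then $S(f,g)=f^TMg/n^2$ and $\operatorname{var}_\nu(f)\le|f|^2/n$, which gives the first assertion. For the second, we may assume that the coordinates of $g$ sum to zero. Take $M=2\Delta-nI+\mathbf 1\mathbf 1^T$, and square the resulting inequality $|2\Delta g-ng|\le n|g|$. The last assertion follows by the Cauchy–Schwarz inequality. •

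The matrix $nI-\mathbf 1\mathbf 1^T$ shows that the constant is attained. For undirected graphs, the corollary reduces to the classical bound $n$ on Laplacian eigenvalues (see Anderson and Morley (1985)). The eigenvalues of directed Laplacians with bounded weights are studied by Agaev and Chebotarev (2005) and Chebotarev (2026). These matrices need not be normal, so eigenvalue bounds do not give the corollary. We are not aware of an earlier statement of it.

### 2.3 The lower bound

**Theorem 2** *For every GIC, every $h\in L^2(\pi)$ and every $N\ge1$,*

$$N\operatorname{var}(\hat\mu_N)\ge(2w_*-1)\sigma_\pi^2 .$$

*In particular, if $p=\pi$, accepting all proposals minimizes $\operatorname{var}(\hat\mu_N)$ among GIC's, simultaneously for all $h$ and $N$.*

**Proof:** We may assume $w_*>1/2$. Apply theorem 1 with $\nu=\pi$ and

$$s(x,y)=2w_*\alpha(x,y)/w(y)-1 .$$

Then $|s|\le1$ almost everywhere, and by (1) both sides of (9) equal $2w_*\alpha(x)-1$. If $g$ has mean zero, then $S(f,g)=\langle f,2w_*Lg-g\rangle$. Hence

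$$\|2w_*Lg-g\|\le\|g\| .$$

On squaring, the terms $\|g\|^2$ cancel, leaving $\mathcal E(g)\ge2w_*\|Lg\|^2$. This inequality is unchanged when a constant is added to $g$. By (6), condition (7) holds with $c=2w_*-1\le1$, and lemma 1 applies. •

The cancellation in this proof requires the constant in theorem 1 to be exactly 1. The triangle inequality gives only the constant 2.

## 3 Comparison with importance sampling

Theorem 2 is informative when $p$ nowhere greatly exceeds $\pi$. We now prove a bound suited to less accurate proposals. For $m>0$, define

$$r(m)=\int\max(w-m,0)\,dp .$$

**Theorem 3** *Let $m\ge5$, and suppose that $r=r(m)\le w_*$. Then for every GIC and every $h\in L^2(\pi)$,*

$$\sigma^2\ge\frac{\sigma_{IS}^2-r\sigma_\pi^2}{m+r}. \tag{12}$$

*Furthermore, whenever $w^*<\infty$, every GIC satisfies $N\operatorname{var}(\hat\mu_N)\ge\sigma_{IS}^2/\max(w^*,5)$ for all $N\ge1$.*

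**Proof:** Put

$$a=w/m,\qquad\kappa=a/(1+a),\qquad K=1+r/m .$$

Lemma 3 below states that for bounded $f$ and $g$,

$$\Phi(f,g):=-\int af\,Lg\,dp\ \le\ \frac K2\int\kappa\,(f-g)^2dp . \tag{13}$$

Choose $f=g-(1+a)Lg/K$, which is bounded after modification on a null set. Then (13) becomes

$$2\int ag\,Lg\,dp\ge\frac1K\int a(1+a)(Lg)^2dp .$$

Multiplying by $m$ gives $\mathcal E(g)\ge\int\frac{m+w}{m+r}(Lg)^2d\pi$. By (6), condition (7) holds with $c=(w-r)/(m+r)\ge0$, and lemma 1 gives (12). For $m=\max(w^*,5)$ we have $r=0$ and $c=w/m\le1$, which gives the last assertion. •

**Lemma 3** *If $m\ge5$, then (13) holds for every GIC and all bounded $f,g$.*

**Proof:** Put $\bar a=\min(a,1)$. We will use the facts

$$\int\bar a\,dp\le\int a\,dp\le\frac15,\qquad\int(a-\bar a)\,dp=K-1,\qquad\kappa\ge\frac{\bar a}2 . \tag{14}$$

Define the flow between two sets by

$$F(A,B)=\int_A\int_Ba(x)\alpha(x,y)p(x)p(y)\,dy\,dx .$$

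Then $F(A,B)\le p(B)\int_Aa\,dp$. Also, (1) says that $F(A,\mathcal X)=F(\mathcal X,A)$.

*Step 1: level sets.* The bilinear form $\Phi$ vanishes if either argument is constant. Therefore

$$\Phi(f,g)=\iint\varphi(s,t)\,ds\,dt,\qquad\text{where }\varphi(s,t)=\Phi(I_{\{f>s\}},I_{\{g>t\}}),$$

and $\varphi$ vanishes outside a bounded set. We first treat the region $t<s$. Put

$$E=\{f>s,\ g\le t\},\qquad H=\{f>s,\ g>t\}.$$

Then $\varphi(s,t)=F(E,\{g>t\})-F(H,\{g\le t\})$. For any measurable $C\subseteq E$ we have

$$F(C,\{g>t\})\le F(C,\mathcal X)=F(\mathcal X,C),\qquad F(H,\{g\le t\})\ge F(H,C).$$

It follows that $\varphi(s,t)\le F(E\setminus C,\{g>t\})+F(H^c,C)$. Since $H^c\subseteq\{\min(f,g)\le s\}$, we obtain

$$\varphi(s,t)\le G(t)\int_{E\setminus C}a\,dp+Q(s)\,p(C), \tag{15}$$

where

$$G(t)=p(g>t),\qquad Q(s)=\int_{\{\min(f,g)\le s\}}a\,dp\le\frac15 .$$

We will choose $C=C_{s,t}$ depending on $s$ and $t$. Integrating (15) then gives

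$$\iint_{t<s}\varphi(s,t)\,ds\,dt\le\int_{\{f>g\}}J\,dp . \tag{16}$$

Here $J(x)$ is an integral over the triangle $g(x)\le t<s<f(x)$. Its integrand is $Q(s)$ if $x\in C_{s,t}$, and $a(x)G(t)$ otherwise.

Let $t_-\le t_+$ be quantiles of $g$ under $p$, of orders $1/5$ and $4/5$. Thus $G\le4/5$ on $[t_-,\infty)$ and $G\le1/5$ on $[t_+,\infty)$. Define

$$\ell_+(x)=\text{length of }(g(x),f(x))\cap(t_+,\infty),\qquad \ell_-(x)=\text{length of }(f(x),g(x))\cap(-\infty,t_-),$$

where an interval $(u,v)$ is empty if $u\ge v$. We call a point $x$ with $f(x)>g(x)$ *heavy* if $a(x)>1/4$, and *light* otherwise.

*Step 2: heavy points.* We include a heavy point $x\in E$ in $C_{s,t}$ unless both $t\ge t_+$ and $a(x)\le1$. For $t<t_+$, the integrand of $J(x)$ is at most $1/5\le\kappa(x)$. For $t\ge t_+$, it is at most $\bar a(x)/5$, which by (14) is at most $\kappa(x)-3\bar a(x)/10$. The latter part of the triangle has area $\ell_+(x)^2/2$. Hence, at heavy points,

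$$J\le\frac12\kappa\,(f-g)^2-\frac3{20}\bar a\,\ell_+^2 . \tag{17}$$

*Step 3: light points.* We include a light point $x\in E$ in $C_{s,t}$ if and only if $t-g(x)<a(x)(f(x)-s)$. Define

$$\Lambda_x(t)=\max\big(0,\ \min\{t-g(x),\ a(x)(f(x)-t)\}\big).$$

The integral of $\Lambda_x$ is $\kappa(x)(f(x)-g(x))^2/2$. For fixed $s$, the section of the triangle on which $x\in C_{s,t}$ has length $\Lambda_x(s)$. For fixed $t$, the section on which $x\notin C_{s,t}$ has length $\Lambda_x(t)/a(x)$. Thus

$$J(x)=\int\Lambda_x(t)\,(G(t)+Q(t))\,dt .$$

We have $G+Q\le1\le K$ on $[t_-,\infty)$, and $G+Q\le2/5\le K-3/5$ on $[t_+,\infty)$. For every $t$, (14) gives

$$G(t)+Q(t)\le K+D(t)-V(t),$$

where

$$D(t)=\int_{\{f\le t<g\}}\bar a\,dp,\qquad V(t)=\int_{\{g\le t\}}(1-\bar a)\,dp .$$

Replacing $g(x)$ by $\max(g(x),t_+)$ in the definition of $\Lambda_x$ can only decrease that function. Hence $\int_{t_+}^\infty\Lambda_x\,dt\ge\kappa\ell_+^2/2\ge\bar a\ell_+^2/4$. Combining these estimates, we find that at light points

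$$J\le\frac K2\kappa\,(f-g)^2-\frac3{20}\bar a\,\ell_+^2+\int_{-\infty}^{t_-}\Lambda_x\,(D-V)\,dt . \tag{18}$$

*Step 4: the last term of (18).* Let $U(t)$ be the integral of $\Lambda_x(t)p(x)$ over the light points. This function is nonnegative and Lipschitz, with bounded support. Since $1-\bar a\ge3/4$ at light points,

$$U'(t)\le p(\{x\text{ light}:g(x)\le t\})\le\tfrac43V(t)\quad\text{for almost all }t .$$

Let $U^*$ be the maximum of $U$ on $(-\infty,t_-]$. Integrating $UV\ge\frac34UU'$ up to a maximizing point, and using $UV\ge0$ beyond it, we get

$$\int_{-\infty}^{t_-}UV\,dt\ge\frac38(U^*)^2 .$$

Also $\int_{-\infty}^{t_-}D\,dt=\int\bar a\,\ell_-\,dp$. Therefore

$$\int_{-\infty}^{t_-}U(D-V)\,dt\le U^*\int\bar a\,\ell_-\,dp-\frac38(U^*)^2\le\frac23\Big(\int\bar a\,\ell_-\,dp\Big)^2\le\frac2{15}\int\bar a\,\ell_-^2\,dp .$$

The last step uses the Cauchy–Schwarz inequality and (14). Together with (16), (17) and (18), this yields

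$$\iint_{t<s}\varphi\,ds\,dt\le\frac K2\int_{\{f>g\}}\kappa\,(f-g)^2dp-\frac3{20}\int\bar a\,\ell_+^2\,dp+\frac2{15}\int\bar a\,\ell_-^2\,dp . \tag{19}$$

*Step 5: reflection.* Apply (19) to $-f$ and $-g$, with quantiles $-t_+$ and $-t_-$. This interchanges $\ell_+$ and $\ell_-$. The new integrand, evaluated at $(-s,-t)$, is

$$\Phi(I_{\{f<s\}},I_{\{g<t\}})=\Phi(I_{\{f\ge s\}},I_{\{g\ge t\}}),$$

which equals $\varphi(s,t)$ for almost all $(s,t)$. We thus obtain a bound for the integral of $\varphi$ over $t>s$. Adding it to (19) gives

$$\Phi(f,g)\le\frac K2\int\kappa\,(f-g)^2dp-\Big(\frac3{20}-\frac2{15}\Big)\int\bar a\,(\ell_+^2+\ell_-^2)\,dp .$$

Since $3/20>2/15$, this proves (13). •

## 4 Sharpness of the bounds

### 4.1 A cyclic construction

The chains below move slowly through a long sequence of sets, then visit a rare set $T$, and from there return quickly to the start. The function $g$ of lemma 2 increases in small steps along the slow part, so that this part contributes little to the variance.

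**Theorem 4** *Let $A$ be a set with $0<p(A)<1$. Let $v>0$ belong to the essential range of $w$, and suppose that $v\,p(A^c)\le\pi(A)$. Then there is a sequence of GIC's with $\alpha>0$, and of bounded functions $h$, along which*

$$\sigma^2/\sigma_\pi^2\to p(A)/p(A^c),\qquad\sigma_{IS}^2/\sigma_\pi^2\to v .$$

**Proof:** An arbitrarily small enlargement of $A$ makes the assumed inequality strict, so it suffices to treat that case. Fix an integer $k\ge1$ and a number $0<\delta<v$ with $(v+\delta)p(A^c)<\pi(A)$.

Choose disjoint sets $C_0,\dots,C_k,T_0$ of positive probability, on which $w$ is bounded away from $0$ and $\infty$, such that

$$|w-v|<\delta\ \text{ on }T_0,\qquad|p(C_0)-p(A^c)|<\delta,\qquad(v+\delta)p(C_0)\le\pi(C_k).$$

This is possible because $p$ has no atoms. First choose $T_0$ and $C_1,\dots,C_{k-1}$ very small. Then obtain $C_0$ from $A^c$, and $C_k$ from $A$, by removing these sets and the points where $w$ is extremely small or large.

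Let $C_{k+1}=T$ be a subset of $T_0$ with $\pi(T)=\tau>0$. Let $q_0$ be the density $p$ conditioned on $C_0$. For $1\le j\le k+1$, let $q_j$ be the density $\pi$ conditioned on $C_j$. Put $q_{k+2}=q_0$, and define $\alpha$ by

$$\pi(x)p(y)\alpha(x,y)=\tau\,p(C_0)\sum_{j=0}^{k+1}q_j(x)q_{j+1}(y).$$

The two marginals of the right-hand side agree, so (1) holds. On $T\times C_0$ we have $\alpha=1$. On $C_k\times T$ we have $\alpha(x,y)=w(y)p(C_0)/\pi(C_k)\le1$. Everywhere else $\alpha=O(\tau)$ uniformly. Hence $\alpha$ defines a GIC when $\tau$ is small.

Let $g=j/k$ on $C_j$ for $0\le j\le k$, let $g=1$ on $T$, and let $g=0$ elsewhere. Then

$$\mathcal E(g)=\tau\,p(C_0)(1+1/k).$$

The function $h=Lg$ equals $p(C_0)$ on $T$, is uniformly $O(\tau)$ on $C_0,\dots,C_{k-1}$, and vanishes elsewhere. Consequently

$$\sigma_\pi^2=\tau\,p(C_0)^2+O(\tau^2),\qquad\sigma_{IS}^2=p(C_0)^2\int_Tw\,d\pi+O(\tau^2).$$

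As $\tau\to0$, (8) gives $\sigma^2/\sigma_\pi^2\to(1+1/k)/p(C_0)-1$, and all limit points of $\sigma_{IS}^2/\sigma_\pi^2$ lie within $\delta$ of $v$. Now let $k\to\infty$ and $\delta\to0$, and use lemma 2 to make $\alpha$ positive. •

### 4.2 The optimal variance ratios

For a fixed pair $(p,\pi)$, define

$$\rho_\pi=\inf\sigma^2/\sigma_\pi^2,\qquad\rho_{IS}=\inf\sigma^2/\sigma_{IS}^2 .$$

Each infimum is over all GIC's and all $h\in L^2(\pi)$ for which the denominator is positive and finite. We call $A$ an *upper level set at level $m$* if $\{w>m\}\subseteq A\subseteq\{w\ge m\}$.

**Theorem 5**

- *(i) If $\pi(w=w_*)\ge1/2$, then $\rho_\pi=2w_*-1$.*
- *(ii) If $w_*=0$, then $\rho_\pi=0$ and $\rho_{IS}\le1/w^*$. If in addition $5\le w^*\le\infty$, then $\rho_{IS}=1/w^*$.*
- *(iii) Suppose that $w_*>0$ and $\pi(w\ge5)\ge w_*\,p(w<5)$. Then there is an upper level set $A$, at a level $m\ge5$, with $\pi(A)=w_*\,p(A^c)$, and*

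$$\rho_\pi=p(A)/p(A^c),\qquad\rho_{IS}=p(A)/\pi(A).$$

**Proof:** For (i), choose $A^c\subseteq\{w=w_*\}$ with $\pi(A^c)=1/2$. Then $w_*p(A^c)=\pi(A)$ and $p(A)/p(A^c)=2w_*-1$. Apply theorem 4 with $v=w_*$ for the upper bound, and theorem 2 for the lower bound.

For (ii), fix $0<M<w^*$. Since $w>0$ and $w_*=0$, the essential range of $w$ contains arbitrarily small numbers $v>0$. For such a $v$, small enough, choose $A\subseteq\{w>M\}$ with $\pi(A)=v$. Then $p(A)\le v/M$, and theorem 4 gives

$$\rho_\pi\le v/(M-v),\qquad\rho_{IS}\le1/(M-v).$$

Let $v\to0$ and then $M\to w^*$. For $5\le w^*<\infty$, the matching lower bound is given by theorem 3.

For (iii), consider the atomless finite measure $\lambda=\pi+w_*p$. The hypothesis says that $\lambda(w\ge5)\ge w_*$. Put $m=\sup\{t:\lambda(w\ge t)\ge w_*\}$. Then $5\le m<\infty$ and

$$\lambda(w>m)\le w_*\le\lambda(w\ge m).$$

So there is an upper level set $A$ at level $m$ with $\lambda(A)=w_*$, which means that $\pi(A)=w_*p(A^c)$. In particular $0<p(A)<1$. Theorem 4 with $v=w_*$ gives both upper bounds.

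For the lower bounds, note that $r=r(m)=\pi(A)-mp(A)$. Hence

$$w_*-r=(w_*+m)\,p(A)>0,\qquad m+r=(w_*+m)\,p(A^c).$$

Theorem 3 therefore applies. Using $\sigma_{IS}^2\ge w_*\sigma_\pi^2$ twice, we get

$$\sigma^2\ge\frac{w_*-r}{w_*(m+r)}\,\sigma_{IS}^2=\frac{p(A)}{\pi(A)}\,\sigma_{IS}^2\ge\frac{p(A)}{p(A^c)}\,\sigma_\pi^2 .\qquad\bullet$$

For each value $w_*\in(1/2,1]$, the hypothesis of (i) is met by some weight function taking at most two values. So the constant in theorem 2 cannot be increased.

For $w_*\le1/2$ there is no positive lower bound on $\rho_\pi$ in terms of $w_*$ alone. The case $w_*=0$ is part (ii). Otherwise, let $w=w_*$ outside a set $A$ of small $p$-probability. Then $w_*p(A^c)\le1/2\le\pi(A)$, and theorem 4 gives $\rho_\pi\le p(A)/p(A^c)$.

Since $w_*p(w<5)\le\pi(w<5)$, parts (ii) and (iii) together cover every pair with $\pi(w\ge5)\ge1/2$. By the law of large numbers for $\log w$, this includes the $d$-fold products of any fixed pair $p\ne\pi$ for all large $d$. As an explicit case of (ii), let $\pi=N(0,I_d)$ and $p=N(0,s^2I_d)$ with $s^d\ge5$. Then $\rho_{IS}=s^{-d}$, while by (2) no reversible GIC has a ratio below 1.

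### 4.3 Weights close to one

The inequality $\sigma^2\ge\sigma_{IS}^2/w^*$ holds for $w^*=1$ by theorem 2, and for $w^*\ge5$ by theorem 3. The next example shows that it does not hold throughout the range in between.

**Example 3.** Let $\eta\ge0$, and put $n=4+8\eta$ and $n'=4+6\eta$. Divide $\mathcal X$ into cells $C_{\pm1},\dots,C_{\pm4}$, with $w$ constant on each cell as shown in the table. Normalization gives $w^*=n/n'$. From $C_i$, a proposal is accepted if and only if it falls in one of the listed cells. For $C_{-i}$, the values of $p$ and $w$ are the same as for $C_i$, and all signs in the last three columns are reversed.

| $i$ | $n\,p(C_i)$ | $w/w^*$ | cells accepted | $g$ | $n\,Lg$ |
|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $-1,-2,-3,4,-4$ | $3$ | $12+27\eta$ |
| 2 | $1$ | $1$ | $1,3$ | $3$ | $-3\eta$ |
| 3 | $3\eta$ | $2/3$ | $1,-1,-2$ | $4$ | $15$ |
| 4 | $\eta$ | $1$ | $-1,-2$ | $0$ | $6$ |

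After multiplication by $n'$, both sides of (1) equal $2+5\eta$, $1+3\eta$, $2$ and $2$ on $C_{\pm1},\dots,C_{\pm4}$ respectively. So the table defines a GIC. With $h=Lg$, summing over the cells gives

$$\mathcal E(g)=\frac{2(72+384\eta)}{nn'},\qquad\sigma_\pi^2+\frac{\sigma_{IS}^2}{w^*}=\frac{2(288+2118\eta+1476\eta^2)}{n^2n'} .$$

By (8),

$$\sigma^2-\frac{\sigma_{IS}^2}{w^*}=\frac{12\eta\,(266\eta-1)}{n^2n'} .$$

For $\eta=0$ we recover example 2, with $h$ multiplied by 3. For $0<\eta<1/266$ the right-hand side is negative. Thus for every value $w^*\in(1,536/535)$ there are a pair $(p,\pi)$, a GIC and a function $h$ with $\sigma^2<\sigma_{IS}^2/w^*$. By lemma 2, the GIC can be taken with $\alpha>0$.

## 5 Concluding remarks

Our lower bounds hold for every acceptance function, including one designed with full knowledge of $\pi$ and $h$. They concern the sample mean of a time-homogeneous chain on $\mathcal X$, and do not cover rules with additional memory or estimators with control variates. The proof of theorem 2 uses the proposal only through the inequality $w_*p(y)\le\pi(y)$. It therefore applies equally to a state-dependent proposal $q(y|x)$, with $w_*$ replaced by the essential infimum of $\pi(y)/q(y|x)$.

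The chains of theorem 4 show the limits of the class, and we do not propose them as algorithms. They require the probabilities of certain sets, they move slowly, and the function $h$ is chosen together with the chain. How much can be gained for a prescribed $h$ is a separate question.

We have not determined the best constant in the comparison with importance sampling for $1<w^*<5$. By theorems 3 and 5 it lies between $1/5$ and $1/w^*$, and by example 3 it is strictly smaller than $1/w^*$ just above 1. The number 5 comes from the estimates in lemma 3, and we do not claim that it is the smallest possible threshold.

## References

Agaev, R. and Chebotarev, P.: "On the spectra of nonsymmetric Laplacian matrices". Linear Algebra Appl. 399, 157–168 (2005).

Anderson, W. N. and Morley, T. D.: "Eigenvalues of the Laplacian of a graph". Linear and Multilinear Algebra 18, 141–145 (1985).

Bertholom, F., Douc, R. and Roueff, F.: "Theoretical comparison of independent-based samplers". arXiv:2612.35556 (2026).

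Bierkens, J.: "Non-reversible Metropolis–Hastings". Statist. Comput.26, 1213–1228 (2016).

Chebotarev, P.: "Digraph Laplacian spectra: The 2005 polygon conjecture fails for all orders above four". arXiv:2610.14100 (2026).

Chen, T.-L. and Hwang, C.-R.: "Accelerating reversible Markov chains". Statist. Probab. Lett. 83, 1956–1962 (2013).

Deligiannidis, G. and Lee, A.: "Which ergodic averages have finite asymptotic variance?". Ann. Appl. Probab. 28, 2309–2334 (2018). Numbering as in arXiv:1606.08373.

Gåsemyr, J.: "Markov Chain Monte Carlo algorithms with independent proposal distribution and their relationship to importance sampling and rejection sampling". Statistical Research Report No. 2, Department of Mathematics, University of Oslo (2002).

Lawler, G. F. and Sokal, A. D.: "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality". Trans. Amer. Math. Soc. 309, 557–580 (1988).

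Liu, J. S.: "Metropolized independent sampling with comparisons to rejection sampling and importance sampling". Statist. Comput. 6, 113–119 (1996).

Peskun, P. H.: "Optimum Monte-Carlo sampling using Markov chains". Biometrika 60, 607–612 (1973).

Tierney, L.: "A note on Metropolis–Hastings kernels for general state spaces". Ann. Appl. Probab. 8, 1–9 (1998).
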